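# A computational threshold for additive value functions in factored Markov processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored value determination rests on the premise that the value function of a structured process is often nearly additive. We ask whether, when the premise holds, the additive approximation can be found. We consider processes with $n$ binary variables in which each transition table and each reward term depends on at most $d$ variables, with $d$ and the discount $\gamma$ fixed. We compare the max-norm error of an algorithm with that of the best sum of single-variable functions. Let $\lambda_d$ be the expected absolute value of a sum of $d$ random signs. If $\gamma\lambda_d<1$, dynamic programming with unweighted least-squares projection always converges and comes within a constant factor of the best error. If $\gamma\lambda_d\ge1$ it can diverge, and under the randomized exponential time hypothesis *no* polynomial-time algorithm achieves a constant factor. If $\gamma\lambda_d>1$, the same hypothesis rules out a factor of $\exp((\log n)^{1/15})$. We also give a polynomial-time algorithm that achieves $\exp(O(\sqrt{\log n}))$ for every fixed $\gamma<1$, with no assumption on treewidth, out-degree or mixing.

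## 1 Introduction

A dynamic Bayesian network (DBN) can describe a Markov process with exponentially many states using a few small tables. The value function of the process usually has no such description. Koller and Parr [1999] argued that it is nevertheless often close to an additive function. They showed how to search for one by alternating dynamic programming with least-squares projection.

Their guarantee requires projection weights that approximate the stationary distribution in relative error. It bounds an error weighted by that distribution, so it says little about rarely visited states. As a baseline they also ran *unweighted* projection, which is known to diverge on some processes [Tsitsiklis and Van Roy, 1996]. It converged in all of their experiments.

Divergence is normally regarded as a defect of the algorithm. One can avoid it by solving for the fixed point directly [Koller and Parr, 2000], or by modifying the projection [Szita and Lőrincz, 2008]. We ask whether it also says something about the problem. Suppose that the value function is within $\epsilon$ of an additive function at every state. Can we efficiently find an additive function with error $O(\epsilon)$, even for the parameters at which the simple iteration fails?

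Two general approaches give such uniform guarantees. The first minimizes the Bellman residual in max norm. It loses only a constant factor, but takes time exponential in the induced width of the model [Guestrin *et al.*, 2003]. The second evaluates the value function at chosen states and fits the results. It loses a factor $O(\sqrt n)$, which is unavoidable, up to logarithms, for polynomially many black-box evaluations [Chierichetti *et al.*, 2015]. To our knowledge, no subpolynomial factor was known for general DBNs of bounded in-degree, and a constant factor had not been ruled out.

We answer the question for binary variables, when transition tables and reward terms depend on at most $d$ variables and $d$ and $\gamma$ are fixed. There are three parts to the answer.

First, unweighted projection converges on every such process exactly when $\gamma<1/\lambda_d$, and it then achieves a constant factor. For $d=3$, the threshold is $\gamma=2/3$.

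Second, under the randomized exponential time hypothesis, this is also the threshold for all polynomial-time algorithms. A constant factor is attainable for precisely those $d$ and $\gamma$ at which the unweighted iteration always converges. Strictly above the threshold, the loss exceeds every power of $\log n$.

Third, the loss can always be kept below every positive power of $n$. A single linear program achieves the factor $\exp(O(\sqrt{\log n}))$. This part also holds for basis functions over clusters of bounded size and bounded overlap.

## 2 Preliminaries

A state is an assignment $\mathbf x\in\{-1,1\}^n$ to variables $X_1,\dots,X_n$. Given the current state, the next values $X_i'$ are drawn independently from conditional probability tables (CPTs). We call the process *$d$-local* if every $X_i'$ has at most $d$ parents and the reward $R$ is a sum of functions of at most $d$ variables each. A variable may have any number of children. All tables are rational, and $d\ge1$ and the rational discount $\gamma\in(0,1)$ are constants.

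We write $(PV)(\mathbf x)=\mathbb E[V(\mathbf X')\mid\mathbf x]$ and $\mathcal TV=R+\gamma PV$. The value function $V^*$ is the fixed point of $\mathcal T$. Throughout, $\|\cdot\|$ is the max norm. Since $\|PV\|\le\|V\|$, the *residual* $V-\mathcal TV$ satisfies

$$(1-\gamma)\|V-V^*\|\le\|V-\mathcal TV\|\le2\|V-V^*\|.\tag{1}$$

We reserve the word *additive* for functions of the form $c+\sum_iu_ix_i$. The norm of such a function is $|c|+\sum_i|u_i|$. More generally, a linear space $\mathcal V$ is *$b$-bounded* if it is given by basis functions restricted to clusters of at most $b$ variables, with every variable in at most $b$ clusters. The additive functions form a 1-bounded space.

Let $\epsilon=\min_{V\in\mathcal V}\|V-V^*\|$. An algorithm has *factor* $K(n)$ if on every $d$-local process it returns $\hat V\in\mathcal V$ with $\|\hat V-V^*\|\le K(n)\,\epsilon$. A randomized algorithm must do so with probability at least $2/3$.

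Every function of the state has a multilinear expansion $f=\sum_Sf_S\prod_{i\in S}x_i$. This polynomial is bounded by $\|f\|$ on all of $[-1,1]^n$. Unless stated otherwise, expectations are under uniform distributions. We use the inequalities of Bernstein and Markov: a polynomial $p$ of degree $D$ that is bounded by 1 on $[-1,1]$ has $|p'(0)|\le D$ and $|p'(1)|\le D^2$.

Finally, let $\lambda_d=\mathbb E|x_1+\dots+x_d|$. This sequence is nondecreasing, with $\lambda_{2j}=\lambda_{2j-1}$. Its first values are $\lambda_1=1$, $\lambda_3=3/2$ and $\lambda_5=15/8$. For odd $d$, the linear part of the majority function $\mathrm{Maj}$ is $(\lambda_d/d)\sum_ix_i$.

## 3 Unweighted projection

The unweighted least-squares projection $\Pi$ onto additive functions deletes all monomials of degree two or more. Thus, the iteration $\hat V^{(t+1)}=\Pi\mathcal T\hat V^{(t)}$ sees only a linearization of each CPT. A linearization can magnify a function even though $P$ cannot. The largest possible magnification is $\lambda_d$.

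**Theorem 3.1:** *Let $\mathcal V$ be the additive functions. (a) If $\gamma\lambda_d<1$, the iteration converges on every $d$-local process. Its limit $\hat V$ is computable in polynomial time and satisfies*

$$\|\hat V-V^*\|\le\frac{2d+3}{(1-\gamma)(1-\gamma\lambda_d)}\,\epsilon.$$

*(b) If $\gamma\lambda_d\ge1$, the iteration started at zero diverges on some $d$-local process.*

**Proof:** (a) The function $F_i=Px_i$ is bounded by 1 and depends on at most $d$ variables. If $s_j$ are the signs of its linear coefficients, their absolute values sum to $\mathbb E[F_i\sum_js_jx_j]\le\lambda_d$.

Let $U=c+\sum_iu_ix_i$. The linear coefficients of $\gamma\Pi PU$ depend only on $u$, and have $\ell_1$ norm at most $\gamma\lambda_d\|u\|_1$. Its constant term is $\gamma c+\gamma\sum_iu_i\mathbb EF_i$. Hence $\gamma\Pi P$ is block triangular with spectral radius below 1. The iteration converges, and its limit solves a nonsingular linear system of size $n+1$.

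Now let $V^\circ$ be a best approximation and $g$ its residual. Then $g$ has degree at most $d$, and $\|g\|\le2\epsilon$. Let $\sigma$ be the sign vector of the linear coefficients of $g$. Bernstein's inequality for $s\mapsto g(s\sigma)$ shows that these coefficients have $\ell_1$ norm at most $2d\epsilon$. The difference $U=\hat V-V^\circ$ satisfies $U-\gamma\Pi PU=-\Pi g$, so

$$(1-\gamma\lambda_d)\|u\|_1\le2d\epsilon,\qquad(1-\gamma)|c|\le2\epsilon+\gamma\|u\|_1.$$

The bound follows from $\|\hat V-V^*\|\le\epsilon+|c|+\|u\|_1$.

(b) We may assume that $d$ is odd. Take $d$ variables, each of which is replaced by the majority of all of them, and let $R=\sum_ix_i$. The iterates are $w_t\sum_ix_i$, where $w_{t+1}=1+\gamma\lambda_dw_t$. ∎

## 4 Influence minimization

We now give an algorithm for arbitrary $\gamma$. By (1), we would like to minimize the max norm of the residual, but that norm is hard to compute. We minimize instead

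$$I(g)=|g_\emptyset|+\sum_{i=1}^n\Big(\sum_{S\ni i}g_S^2\Big)^{1/2}.$$

The inner sum is the *influence* of $X_i$ on $g$. The algorithm has three steps:

1. Expand $R$, and $h_j-\gamma Ph_j$ for each basis function $h_j$, into monomials. This expresses each coefficient $g_S$ of the residual of $\sum_jw_jh_j$ as an affine function of $\mathbf w$.
2. Construct a polynomial-size sample space of 4-wise independent random signs $\sigma_S$, one for each monomial that occurs.
3. Choose $\mathbf w$ to minimize $|g_\emptyset|+\sum_i\mathbb E_\sigma\big|\sum_{S\ni i}\sigma_Sg_S\big|$.

For a $b$-bounded space with $b$ fixed, the last step is a linear program of polynomial size. Each inner sum $Z$ has $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, so Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2/3)^{1/2}$. The objective therefore lies between $I(g)/\sqrt3$ and $I(g)$.

**Theorem 4.1:** *Fix $d$, $b$ and $\gamma<1$. For $d$-local processes and $b$-bounded spaces, this deterministic polynomial-time algorithm has factor $\exp(O(\sqrt{\log n}))$.*

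In the proof, $C\ge1$ denotes constants that depend only on $d$, $b$ and $\gamma$. We begin with two known facts about $I$; see Dinur *et al.* [2007] and Filmus *et al.* [2016] for inequalities of this kind.

**Lemma 4.2:** *(a) If $g$ has degree at most $D$, then $I(g)\le(1+2D^2e^D)\|g\|$. (b) Let $\mathcal F$ be a family of sets, each containing a variable that lies in at most $\Delta$ members of $\mathcal F$. Then $\sum_{S\in\mathcal F}|g_S|\le\sqrt\Delta\,I(g)$.*

**Proof:** (a) Fix a state, and multiply by $s\in[-1,1]$ the coordinates for which $x_i\partial_ig(\mathbf x)>0$. Markov's inequality at $s=1$ bounds the sum of $|\partial_ig(\mathbf x)|$ over these coordinates by $D^2\|g\|$. The same argument applies to the remaining coordinates. The influence of $X_i$ is $\mathbb E(\partial_ig)^2$, and every $f$ of degree at most $D$ satisfies $(\mathbb Ef^2)^{1/2}\le e^D\,\mathbb E|f|$ [O'Donnell, 2014, Theorem 9.22]. Summing over $i$ proves the claim.

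(b) Assign each set to such a variable, and apply Cauchy–Schwarz at each variable. ∎

Part (b) is weak when some variables have many children. However, any small part of the model contains few such variables. We exploit this at every scale.

Fix $U\in\mathcal V$ and let $g=U-\gamma PU$. For real $k>0$, let $a(k)$ be the max-norm distance from $U$ to the nearest function of at most $k$ variables. Note that $a(k)=0$ for $k\ge n$.

**Lemma 4.3:** *For all $k>0$ and $\Delta\ge1$,*

$$a((d+1)k)\le\gamma\,a(k)+C\,a(\Delta k)+C\sqrt\Delta\,I(g).$$

**Proof:** Let $A$ be a set of at most $\Delta k$ variables that attains $a(\Delta k)$. Write $U=U_0+U_1$, where $U_0$ consists of the monomials contained in $A$. The function $U_0$ is obtained by averaging $U$ over the variables outside $A$. This averaging is a non-expansion and fixes every function of $A$, so $\|U_1\|\le2a(\Delta k)$. Each variable occurs in at most $b2^b$ monomials of $U_1$. By the two parts of Lemma 4.2, the coefficients of $U_1$ have $\ell_1$ norm at most $Ca(\Delta k)$.

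The map $f\mapsto f-\gamma Pf$ sends constants to constants. It sends any other monomial of $U$ to a function of at most $(d+1)b$ variables that is bounded by 2. This has two consequences. The coefficients of $U_1-\gamma PU_1$ have $\ell_1$ norm at most $Ca(\Delta k)$. Also, the nonconstant monomials of $U_0-\gamma PU_0$ form a family $\mathcal F$ whose sizes sum to at most $C'\Delta k$, for a constant $C'$.

Let $B$ be the set of variables that lie in more than $C'\Delta$ members of $\mathcal F$, so that $|B|\le k$. Lemma 4.2(b) applies to the members of $\mathcal F$ not contained in $B$. Every nonconstant coefficient of $g$ outside $\mathcal F$ comes from $U_1$ alone. Hence

$$\sum_{S\not\subseteq B}|g_S|\le Ca(\Delta k)+\sqrt{C'\Delta}\,I(g),$$

and $g$ is within this distance of a function of $B$.

Finally, $P$ maps a function of $k$ variables to a function of at most $dk$ variables. So $PU$ is within $a(k)$ of a function of at most $dk$ variables. The lemma follows from $U=g+\gamma PU$. ∎

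The coefficient of $a(k)$ is exactly $\gamma$. The large constant multiplies only $a(\Delta k)$, which concerns a much later scale. We can therefore absorb it by weighting the scales.

**Proof of Theorem 4.1:** Assume $n\ge3$. For $\eta\in(0,1]$, let $H=\sup_{k>0}k^\eta a(k)$, which is finite. Multiply Lemma 4.3 by $((d+1)k)^\eta$ and take the supremum over $(d+1)k<n$:

$$H\le\gamma(d+1)^\eta H+C\Big(\frac{d+1}{\Delta}\Big)^\eta H+C\sqrt\Delta\,n^\eta I(g).$$

Choose a constant $\eta_0\in(0,1]$ with $\gamma(d+1)^{\eta_0}\le(1+\gamma)/2$, and set

$$\eta=\frac{\eta_0}{\sqrt{\log n}},\qquad\Delta=(d+1)\Big(\frac{4C}{1-\gamma}\Big)^{1/\eta}.$$

The two coefficients of $H$ on the right sum to at most $(3+\gamma)/4$. Both $\Delta$ and $n^\eta$ are $\exp(O(\sqrt{\log n}))$, so $H\le\exp(O(\sqrt{\log n}))\,I(g)$.

Since $a(1/2)\le2H$, the function $U$ is within $2H$ of a constant $c$. Taking the mean of $g=U-\gamma PU$ gives $(1-\gamma)|c|\le I(g)+4H$. Thus, for every $U\in\mathcal V$,

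$$\|U\|\le\exp(O(\sqrt{\log n}))\;I(U-\gamma PU).\tag{2}$$

Let $V^\circ$ be a best approximation. Its residual $g^\circ$ has degree at most $db$ and norm at most $2\epsilon$, so $I(g^\circ)\le C\epsilon$. The residual $\hat g$ of the output $\hat V$ satisfies $I(\hat g)\le\sqrt3\,I(g^\circ)$. For $U=\hat V-V^\circ$ we have $U-\gamma PU=\hat g-g^\circ$. As $I$ is a norm, (2) completes the proof. ∎

## 5 Hard processes

We next show that some loss is necessary as soon as the unweighted iteration can diverge. The *randomized exponential time hypothesis* (rETH) states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$.

**Theorem 5.1:** *Assume rETH, and let $\mathcal V$ be the additive functions. If $\gamma\lambda_d>1$, no randomized polynomial-time algorithm has factor $O(\exp((\log n)^{1/15}))$ on $d$-local processes. If $\gamma\lambda_d=1$, none has factor $O((\log n)^{1/15})$.*

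The idea is clearest for $d=3$. The majority of three independent signs with mean $s$ has mean $\frac32s-\frac12s^3$. We build layers of majority gates, in which $s$ is the correlation between a layer and a hidden string. In the Bellman equation, a weight on the correlation of one layer is then balanced by a weight $3\gamma/2$ times smaller on the next. The reward only has to cancel the cubic terms. We will see that $s^3$ can be approximated without knowing the hidden string, whereas an additive approximation to $s$ reveals it.

We use two published results. If 3-SAT with at most one solution can be decided in randomized time $O(2^{\delta N})$ for every $\delta>0$, then so can 3-SAT [Calabro *et al.*, 2008]. For every $\delta>0$, a 3-CNF can be written, in time $2^{\delta N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\delta N}$ 3-CNFs on the same variables, each with $O_\delta(N)$ clauses [Impagliazzo *et al.*, 2001]. To contradict rETH, it therefore suffices to find the solution of a uniquely satisfiable 3-CNF with $O(N)$ clauses in randomized time $2^{o(N)}$.

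Let $\mathbb F$ be a field of characteristic two and size $q\ge4$, and let $\psi(s)=(-1)^{\mathrm{Tr}(s)}$ be its standard additive character. For matrices, write $\langle M,z\rangle=\sum_{ij}M_{ij}z_{ij}$. Let $\mu_k$ be the distribution of $AB^\top$, for uniform $A\in\mathbb F^{m'\times k}$ and $B\in\mathbb F^{m\times k}$. The sum of independent samples from $\mu_j$ and $\mu_k$ has distribution $\mu_{j+k}$.

The solution will be encoded in a matrix $M\in\mathbb F^{m'\times m}$. The hidden string, and its correlation with a table $y$ indexed by the matrices of rank at most $k$, are

$$\chi(z)=\psi(\langle M,z\rangle),\qquad c_k(y)=\mathbb E_{z\sim\mu_k}[\chi(z)y(z)].$$

We will need to split a fixed matrix into three random ones, by interpolation as in Beaver and Feigenbaum [1990]. Let $h=H_1H_2^\top$, where $H_1$ and $H_2$ have $k$ columns. Take uniform $T_1,T_2$ of the same shapes and distinct nonzero $s_1,s_2,s_3\in\mathbb F$, and put

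$$z_j=\ell_j(H_1+s_jT_1)(H_2+s_jT_2)^\top,\qquad\ell_j=\prod_{j'\ne j}\frac{s_{j'}}{s_{j'}-s_j}.\tag{3}$$

Each $z_j$ has distribution $\mu_k$, and Lagrange interpolation at zero gives $z_1+z_2+z_3=h$.

The following proposition is proved in Section 6.

**Proposition 5.2:** *Given a 3-CNF with $N$ variables and $O(N)$ clauses, we can choose dimensions $m\le m'=O(N^{6/7})$ with the following property. For every $k\ge9$, odd $p\ge3$ and $h$ of rank at most $k-8$, we can compute in time $q^{O(pkm')}$ a rational polynomial $Q_{k,p,h}(y)$ of degree at most $p$. If the formula has exactly one solution, there is a single matrix $M$, containing the solution in known positions, such that*

$$\big|Q_{k,p,h}(y)-\chi(h)\,c_k(y)^p\big|=O\big(p\sqrt{m'}\,q^{-1/12}\big)$$

*for all such $k,p,h$ and all tables $y$ with entries in $[-1,1]$.*

**Proof of Theorem 5.1:** We may assume that $d\ge3$ is odd. Put

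$$\beta=\gamma\lambda_d\ge1,\qquad t=\lceil N^{1/15}\rceil,\qquad q=2^{C_0t},\qquad k_i=(d+1)t+8-i,$$

where $C_0$ is a large integer constant.

*The dynamics.* The process has layers $0,\dots,t$. A *history* for layer $i$ is a list $\tau$ of $di$ pairs $(e_s,\xi_s)$, where $e_s$ is a matrix of rank at most one and $\xi_s$ is a sign. Layer $i$ has a variable $Y_\tau(z)$ for every such $\tau$ and every $z$ of rank at most $k_i$.

The variables of layer 0 are resampled as fair coins. If $\tau'$ extends $\tau$ by the pairs $(e_1,\xi_1),\dots,(e_d,\xi_d)$, then

$$Y'_{\tau'}(z)=\mathrm{Maj}\big(\xi_1Y_\tau(z+e_1),\dots,\xi_dY_\tau(z+e_d)\big).$$

*The hidden additive function.* Call $\tau$ *honest* if $\xi_s=\chi(e_s)$ for all $s$, and let $w(\tau)=\prod_s\mu_1(e_s)$. In layer $i$, these weights sum to 1 over honest histories and to $2^{di}$ over all histories. Define the additive function

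$$U_i=\sum_{\tau\text{ honest}}w(\tau)\,c_{k_i}(Y_\tau).$$

Then $\|U_i\|=1$ and $PU_0=0$.

Let $\Theta(s)$ be the expected majority of $d$ independent signs with mean $s$. It is an odd polynomial of degree at most $d$, say $\Theta(s)=\lambda_ds+\sum_{p\ge3}\alpha_ps^p$. Since majority is odd and $\chi(z)\chi(e)=\chi(z+e)$,

$$PU_{i+1}=\sum_{\tau\text{ honest}}w(\tau)\;\mathbb E_{z\sim\mu_{k_{i+1}}}\Theta\Big(\mathbb E_{e\sim\mu_1}[\chi(z+e)Y_\tau(z+e)]\Big),$$

where $\tau$ ranges over histories for layer $i$. The argument of $\Theta$ has mean $c_{k_i}(Y_\tau)$. By Lemma 6.2 below, its variance is at most $1/q$. Hence, at every state,

$$PU_{i+1}=\lambda_dU_i+\sum_{\tau\text{ honest}}w(\tau)\sum_{p\ge3}\alpha_p\,c_{k_i}(Y_\tau)^p+O(q^{-1/2}).\tag{4}$$

*The reward.* For $J\subseteq\{1,\dots,di\}$, let $\xi_J=\prod_{s\in J}\xi_s$ and $e_J=\sum_{s\in J}e_s$. The rank of $e_J$ is at most $di\le k_i-8$. The indicator that $\tau$ is honest equals $2^{-di}\sum_J\xi_J\chi(e_J)$. We therefore define

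$$G_i=\sum_\tau w(\tau)\,2^{-di}\sum_J\xi_J\sum_{p\ge3}\alpha_p\,Q_{k_i,p,e_J}(Y_\tau),\qquad R=-\gamma\sum_{i<t}\beta^{-i-1}G_i,$$

where $\tau$ now ranges over all histories for layer $i$. The reward has degree at most $d$, so the process is $d$-local. Constructing it does not require $M$. Its size and construction time are

$$q^{O(tm')}=2^{O(t^2m')}=2^{O(N^{104/105})}.$$

In particular, a polynomial-time algorithm runs on it in time $2^{o(N)}$, and $(\log n)^{1/15}=o(t)$.

*Near additivity.* By (4) and Proposition 5.2,

$$\|PU_{i+1}-\lambda_dU_i-G_i\|=O(2^{dt}\sqrt{m'}\,q^{-1/12}).$$

For large $C_0$ and $N$, this is at most $\beta^{-t}/t$. Let $V^\circ=\sum_{i=0}^t\beta^{-i}U_i$. Its residual telescopes:

$$V^\circ-\mathcal TV^\circ=\beta^{-t}U_t-\gamma\sum_{i<t}\beta^{-i-1}(PU_{i+1}-\lambda_dU_i-G_i).$$

The right side has norm at most $2\beta^{-t}$. By (1), $\epsilon\le\|V^\circ-V^*\|\le2\beta^{-t}/(1-\gamma)$.

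*Decoding.* Suppose that an algorithm with one of the stated factors $K$ returns $\hat V$. In both cases $K+1=o(\sum_{i=0}^t\beta^{t-i})$, so

$$\|\hat V-V^\circ\|\le\frac{2(K+1)\beta^{-t}}{1-\gamma}=o\Big(\sum_{i=0}^t\beta^{-i}\Big).$$

The left side is the $\ell_1$ distance between the two coefficient vectors. For large $N$, some layer $i$ therefore contributes at most $\beta^{-i}/10$ to it.

For each $z$, sum the coefficients of the variables $Y_\tau(z)$ over all histories of this layer. In $V^\circ$ the result is $\beta^{-i}\mu_{k_i}(z)\chi(z)$. In $\hat V$, the sign of the result thus equals $\chi(z)$ outside a set of $\mu_{k_i}$-measure at most $1/10$.

Given $h$ of rank one, split it by (3) with $k=k_i$. The product of the three signs equals $\chi(h)$ with probability at least $7/10$, so enumerating the splittings determines $\chi(h)$. These values determine $M$, and hence the solution. We try every layer and check each candidate against the formula. The total time is $2^{o(N)}$, contradicting rETH. ∎

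The theorem holds even if the reward is itself additive. For each nonconstant monomial of $R$, add a variable $Z_S$ whose next value is that monomial, and replace the monomial in the reward by $Z_S/\gamma$. This adds an additive function to $V^*$ and changes $\log n$ by a constant factor.

## 6 Hidden correlations

It remains to prove Proposition 5.2. We first encode the solution so that a few random combinations of columns suffice to check it. The encoding adapts the Hadamard proof system of Arora *et al.* [1998] to vector-valued entries, an idea also used by Guruswami *et al.* [2024].

**Lemma 6.1:** *From the formula we can construct dimensions $m\le m'=O(N^{6/7})$ and a polynomial-time test on pairs $(B,\Phi)\in\mathbb F^{m\times4}\times\mathbb F^{m'\times4}$. If the solution is unique, there is a matrix $M$ containing it such that $(B,MB)$ always passes, while for every $M'\ne M$ the pair $(B,M'B)$ passes for at most a fraction $4/q$ of all $B$.*

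**Proof:** Let $r=\lceil N^{1/7}\rceil$ and $m=r^6$. Pad the formula with variables forced to zero, and arrange the variables in an $m\times r$ array $(w_{ij})$. Every clause, and every condition $w_{ij}\in\{0,1\}$, can be written as an equation

$$\prod_{s=1}^3(w_{i_sj_s}+\sigma_s)=0,\qquad\sigma_s\in\{0,1\}.$$

These $O(r^7)$ equations have exactly one solution over $\mathbb F$. Call $(j_1,j_2,j_3)$ the *type* of the equation. Divide the equations of each type into batches of size $m$, repeating equations to fill the last batch. There are $O(r^3)$ batches.

A candidate matrix has $m$ columns and three groups of rows. The group $W$ has $m$ rows and the group $W'$ has $r$ rows. The group $Z$ has a row $(g,J)$ for every batch $g$ and every $J\in\{1,\dots,r\}^3$ other than the type of $g$. Thus $m'=O(m)$.

Let $b_1,\dots,b_4$ be the columns of $B$. The test reads the products $Wb_s$, $W'b_s$ and $Zb_s$ from $\Phi$. It checks that

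$$b_2^\top(Wb_1)=\sum_{j\le r}b_{1,j}(W'b_2)_j.$$

For each batch $g$, with equations numbered $e=1,\dots,m$, it also checks that

$$\sum_eb_{4,e}\prod_{s=1}^3\Big((Wb_s)_{i_s(e)}+\sigma_s(e)\sum_{j\le r}b_{s,j}\Big)=\sum_{J\ne\mathrm{type}(g)}b_{1,J_1}b_{2,J_2}b_{3,J_3}(Zb_4)_{(g,J)}.$$

Regard the checks as polynomial identities in $B$, and compare coefficients. The first says that $W$ is $W'^\top$ followed by zero columns. Given this, the second says that $\prod_s(W_{i_s(e),J_s}+\sigma_s(e))$ vanishes when $J$ is the type of $g$, and equals $Z_{(g,J),e}$ otherwise.

So exactly one matrix $M$ satisfies all the identities, and the first $r$ columns of its group $W$ are the solution. Any other matrix violates an identity of degree at most 4. The Schwartz–Zippel lemma gives the bound. ∎

Next, we show that averaging over a small part of a low-rank matrix is almost as good as averaging over all of it.

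**Lemma 6.2:** *Let $|f|\le1$, and let $A$ and $B$ be uniform with $k$ columns each. Average $f(AB^\top)$ over a fixed set of columns that includes at least one column of $A$ and one of $B$. The result has variance at most $1/q$.*

**Proof:** Expand $f(AB^\top)$ in the characters $\psi(\langle S,A\rangle+\langle T,B\rangle)$. The function is invariant under $(A,B)\mapsto(AG,BG^{-\top})$ for invertible $G$. Its coefficients are therefore constant on the orbits of $(S,T)\mapsto(SG^\top,TG^{-1})$.

A character survives the averaging only if a specified column of $S$ and a specified column of $T$ both vanish. For uniform invertible $G$, a given column of $SG^\top$ is $S$ times a uniform nonzero vector. If $S\ne0$, it vanishes with probability at most $1/q$. The same holds for $T$. So at most a fraction $1/q$ of every nonzero orbit survives, and Parseval's identity finishes the proof. ∎

The third ingredient says that row and column answers that agree are explained by a matrix. It is a small-agreement test in the tradition of Raz and Safra [1997]; Karthik and Khot [2022] analyze a related vector-valued linearity test. Because we can afford a factor of $m'$, a short argument suffices.

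**Lemma 6.3:** *Let $F:\mathbb F^{m\times4}\to\mathbb F^{m'\times4}$ and $G:\mathbb F^{m'}\to\mathbb F^m$ be arbitrary. Say that $a$ and $B$ agree if $a^\top F(B)=G(a)^\top B$. There are matrices $M_a$ such that*

$$\Pr_{a,B}[a\text{ and }B\text{ agree, and }F(B)\ne M_aB]\le4m'q^{-1/6}.$$

**Proof:** We may assume $q>4^6$. Put $\theta=q^{-1/3}$. We define row $i$ of $M_a$ separately on each line $a_s=a_0+s\mathbf 1_i$, where $s\in\mathbb F$ and $\mathbf 1_i$ is the $i$th unit vector. For $\xi,\zeta\in\mathbb F^m$, let

$$S(\xi,\zeta)=\{B:\ a_0^\top F(B)=\xi^\top B,\ \ \mathbf 1_i^\top F(B)=\zeta^\top B\}.$$

Call $(\xi,\zeta)$ *heavy* if this set has measure at least $\theta$. The sets of distinct pairs intersect in measure at most $1/q$. There are at most $2/\theta$ heavy pairs, since otherwise $\lceil2/\theta\rceil$ of their sets would cover measure at least $2-\lceil2/\theta\rceil^2/(2q)>1$.

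Call $(s,B)$ *stray* if $a_s$ and $B$ agree, but $B$ lies in no set $S(\xi,\zeta)$ of a heavy pair with $\xi+s\zeta=G(a_s)$. For $s\ne s'$, exactly one pair satisfies both $\xi+s\zeta=G(a_s)$ and $\xi+s'\zeta=G(a_{s'})$. Its set contains every $B$ that agrees with both points. If the pair is heavy, no $B$ is stray for both. Otherwise, such $B$ have measure below $\theta$. By Cauchy–Schwarz, $\Pr[(s,B)\text{ is stray}]^2\le\theta+1/q$.

For all but at most $2/\theta^2$ values of $s$, the heavy pairs have distinct values of $\xi+s\zeta$. For such an $s$, let row $i$ of $M_{a_s}$ be the $\zeta$ of the heavy pair with $\xi+s\zeta=G(a_s)$, if there is one. In all other cases, let the row be zero.

The probability of agreement together with an error in row $i$ is then at most $\sqrt{\theta+1/q}+2/(\theta^2q)\le4q^{-1/6}$. Now sum over the rows. ∎

We combine these facts as follows. A *block* is a pair $v=(A,B)\in\mathbb F^{m'\times4}\times\mathbb F^{m\times4}$. A *label* is a pair $(\Phi,\Gamma)$ of the same shapes. It is *valid* at $v$ if $(B,\Phi)$ passes the test of Lemma 6.1 and $A^\top\Phi=\Gamma^\top B$. The *true* label $(MB,M^\top A)$ is always valid. A table $y$ has Fourier coefficients

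$$\hat y_v(\Phi,\Gamma)=\mathbb E_{A',B'}\big[y(A'B^\top+AB'^\top)\,\psi(\langle\Phi,A'\rangle+\langle\Gamma,B'\rangle)\big].$$

On a typical block, no table correlates with a valid label other than the true one.

**Lemma 6.4:** *Let $|y|\le1$. Let $\delta$ be the average over $v$ of the largest value of $|\hat y_v|$ at a valid label other than the true one (zero if there is none). Then $\delta=O(\sqrt{m'}\,q^{-1/12})$.*

**Proof:** For each $v$, choose a maximizing label $(\Phi_v,\Gamma_v)$, and let $\sigma_v$ be the sign of its coefficient. If there is no such label, use the true label and $\sigma_v=0$. Then

$$\delta=\mathbb E[y(A'B^\top+AB'^\top)\,f],\qquad f(A,B,A',B')=\sigma_v\,\psi(\langle\Phi_v,A'\rangle+\langle\Gamma_v,B'\rangle).$$

For $S\in\mathbb F^{4\times4}$ and nonzero $\kappa\in\mathbb F$, consider the bijection

$$\pi_{S,\kappa}:(A,B,A',B')\mapsto(\kappa^{-1}(A+A'S),\ B+B'S^\top,\ A',\ \kappa B').$$

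In characteristic two it preserves $A'B^\top+AB'^\top$. We may therefore replace $f$ by its average over these maps. Cauchy–Schwarz gives

$$\delta^2\le\mathbb E[(f\circ\pi_{S_1,\kappa_1})(f\circ\pi_{S_2,\kappa_2})],$$

with independent uniform parameters.

At a cost of $O(1/q)$, condition on the existence of $K=(S_1+S_2)^{-1}$. Let $v_j=(A_j,B_j)$ be the two transformed blocks, with chosen labels $(\Phi_j,\Gamma_j)$. We have

$$A'=(\kappa_1A_1+\kappa_2A_2)K,\qquad B'=(B_1+B_2)K^\top.$$

So for fixed parameters the map $(A,B,A',B')\mapsto(v_1,v_2)$ is a bijection. Hence $v_1,v_2,\kappa_1,\kappa_2,K$ are independent and uniform on their ranges.

Put $D_{ij}=A_i^\top\Phi_j+\Gamma_i^\top B_j$. Validity gives $D_{11}=D_{22}=0$. Substituting for $A'$ and $B'$, the product inside the expectation becomes

$$\sigma_{v_1}\sigma_{v_2}\,\psi(\langle\kappa_1D_{12}+\kappa_2D_{21},K\rangle).$$

Suppose that $D_{12}$ and $D_{21}$ are not both zero. Then $\kappa_1D_{12}+\kappa_2D_{21}$ vanishes with probability at most $1/(q-1)$. When it does not vanish, the average over $K$ is $O(1/q)$, because a nontrivial character sums to zero and only a fraction $O(1/q)$ of matrices is singular. It follows that

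$$\delta^2\le O(1/q)+\Pr[\text{neither label is true, and }D_{12}=D_{21}=0].$$

We split the last event into three cases.

Suppose first that $\Phi_2\ne MB_2$. Fix $A_2$, and all of $v_1$ except the first column $a$ of $A_1$. Then $\Phi_2$ is a function $F(B_2)$, and the first column of $\Gamma_1$ is a function $G(a)$. The first row of $D_{12}=0$ says that $a$ and $B_2$ agree. By Lemma 6.3, apart from an event of probability at most $4m'q^{-1/6}$, we have $\Phi_2=M_aB_2$. Then $M_a\ne M$, and yet $(B_2,M_aB_2)$ passes the test. This has probability at most $4/q$.

The case $\Phi_1\ne MB_1$ is symmetric.

In the remaining case, $\Phi_j=MB_j$ for both $j$, so $\Gamma_1\ne M^\top A_1$. Then $D_{12}=0$ requires $(M^\top A_1+\Gamma_1)^\top B_2=0$, which has probability at most $1/q$.

Altogether, $\delta^2=O(m'q^{-1/6})$. ∎

**Proof of Proposition 5.2:** Split $h$ by (3) into $z_1,z_2,z_3$, each with distribution $\mu_{k-8}$, and choose an independent uniform block $v$. Let $y^j(z)=y(z_j+z)$, and define

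$$Q_{k,p,h}(y)=\mathbb E\sum_{L\text{ valid at }v}\hat y^1_v(L)^{p-2}\;\hat y^2_v(L)\;\hat y^3_v(L).$$

For $p=3$, this is a variant of the sum of cubes that arises in linearity testing [Bellare *et al.*, 1996]. It is a polynomial of degree at most $p$. Its definition does not involve $M$, and enumeration computes it in time $q^{O(pkm')}$.

At the true label,

$$\hat y^j_v(L)=\chi(z_j)\;\mathbb E_{A',B'}\big[(\chi y)(z_j+A'B^\top+AB'^\top)\big].$$

The matrix inside has distribution $\mu_k$, and the inner expectation averages over four columns on each side. By Lemma 6.2, that expectation differs from $c_k(y)$ by at most $q^{-1/2}$ on average. Since $p$ is odd, $\chi(z_1)^{p-2}\chi(z_2)\chi(z_3)=\chi(h)$. All factors are bounded by 1, so the true label contributes $\chi(h)c_k(y)^p$ to within $pq^{-1/2}$.

By Cauchy–Schwarz and Parseval, $\sum_L|\hat y^2_v(L)\,\hat y^3_v(L)|\le1$. The other valid labels therefore contribute at most the largest value of $|\hat y^1_v|$ among them. Lemma 6.4, applied for each fixed $z_1$, bounds the average of this value. ∎

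## 7 Discussion and conclusions

We have shown that, under rETH, the convergence threshold of unweighted projection is also the limit of constant-factor additive value determination for binary $d$-local processes. Strictly above it, the best polynomial-time factor lies between $\exp((\log n)^{1/15})$ and $\exp(O(\sqrt{\log n}))$. In the hard processes, the value function is very nearly additive, and its value at any given state is easy to estimate by simulation. The difficulty lies in finding the coefficients.

The closest earlier algorithm is the max-norm method of Guestrin *et al.* [2003]. It handles more general bases and extends to planning, but it needs small induced width. The factored value iteration of Szita and Lőrincz [2008] has no width restriction. Its error bound is stated in terms of the error of a modified projection of $V^*$, which need not be comparable to $\epsilon$.

The $\sqrt n$ barrier for learning a nearly linear function is due to Chierichetti *et al.* [2015], and Feige *et al.* [2020] attain the factor $O(\sqrt n)$ deterministically. A similar barrier governs misspecified linear features in reinforcement learning [Du *et al.*, 2020; Lattimore *et al.*, 2020]. These lower bounds count queries. Theorem 4.1 shows that an explicit local model removes the barrier for bounded-overlap bases at a fixed discount. Theorem 5.1 shows that a smaller, computational barrier takes its place.

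The constant $\lambda_d$ also determines how much noise formulas with gates of odd fan-in $d$ can tolerate [Evans and Schulman, 2003]. In both settings, amplification by majority competes with a loss at each step. Here the discount plays the role of the noise.

Our results have several limits. They concern the max norm, and do not conflict with guarantees in the stationary norm. The constant in the exponent of Theorem 4.1 grows as $\gamma$ approaches 1, and we have not tested the algorithm empirically. The hard processes contain variables with very many children. This is necessary: when the number of children is bounded, Lemma 4.2(b) bounds $\|U-\gamma PU\|$ directly, and our algorithm has a constant factor.

Several questions remain open. We do not know the correct exponent between $1/15$ and $1/2$, the correct order of growth at $\gamma=1/\lambda_d$, or the threshold for variables with larger domains. The most important question is whether a subpolynomial factor is possible for the optimal value function of a factored MDP. There, the maximum over actions destroys the low degree of the residual, on which our analysis relies.
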